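# Smoothing Transformed Labels: Sharp Limits of Hypothesis Transfer Learning under Nonlinear Concept Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis transfer learning relabels the target data with a source model, smooths the new labels, and maps the fit back. For a concept shift $f^Q=G(f^\delta,f^P)$, Lin and Reimherr (2025) state near-minimax rates for this scheme, and their argument requires unbiased relabelling. We determine how far such rates extend to nonlinear $G$ when the relabelling and the linear smoother are arbitrary, the noise is Gaussian, and the source function is known. When the fit is mapped back by $G$, we find the best convergence exponent for every Lipschitz $G$ with slope bounded below. It is $2m_\delta/((\rho\vee2)m_\delta+d)$, where $m_\delta$ is the smoothness of the shift and $\rho$ is the order of the inverse of $G$ as an entire function. We then allow the reconstruction to be chosen as well. For the logistic link, and for every meromorphic link with a pole, no rule improves on the target-only rate by more than a constant, even when the shift is a single unknown number. For smooth transformations of order $\rho$ we obtain the exact worst-case exponent. The benefit of transfer is complete up to $\rho=2$ and vanishes at $\rho=2+d/m_P$, where $m_P$ is the smoothness of the source.

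## 1 Introduction

In transfer learning under concept shift, a rough target function is often a simple modification of a source function that is already well estimated. A common model is

$$f^Q(x)=G\big(f^\delta(x),f^P(x)\big),\tag{1}$$

where $G$ is known, $f^P$ has Sobolev smoothness $m_P$, and the shift $f^\delta$ has smoothness $m_\delta>m_P$. Hypothesis transfer learning (HTL) with transformation functions (Du et al., 2017) replaces each target label $Y_i$ by $g(Y_i,f^P(X_i))$, smooths these labels, and inserts the result into $G$. Its purpose is to improve the target-only rate $n^{-2m_P/(2m_P+d)}$ to $n^{-2m_\delta/(2m_\delta+d)}$. We ask for which $G$ it can do so.

### 1.1 Optimal rates with arbitrary relabelling

Theorem 4 of Lin and Reimherr (2025) states the faster rate, up to logarithms and a source term, for spectral algorithms and Lipschitz invertible $G$. Its proof uses (1) with $f^\delta$ equal to the conditional mean of the new labels. This is automatic when $G$ is affine in its first argument, but it does not follow from invertibility and Lipschitz continuity. Their conclusion names non-additive transformations as a direction for further work. One may hope that a better $g$, with bias vanishing as $n$ grows, recovers the rate in general.

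**Contribution 1 (The exact exponent for every transformation).** We compute the best exponent over all $g$ and all linear smoothers. It depends on $G$ only through the order of growth of its inverse in the complex plane. If the inverse is not entire, no polynomial rate is possible. The minimax rate is attained if and only if an exactly unbiased relabelling with bounded variance exists.

### 1.2 Optimal rates with arbitrary reconstruction

A change of variables can avoid this obstruction. For $G(z,y)=e^{z+y}$, one can smooth $Y_ie^{-f^P(X_i)}$ and multiply the fit by $e^{f^P}$. A lower bound for the framework must therefore let the reconstruction vary too.

**Contribution 2 (Links for which transfer gives no gain).** Let $G(z,y)=\Lambda(z+y)$, where $\Lambda$ is meromorphic and has a pole. Then the best risk over all relabellings, linear smoothers and bi-Lipschitz reconstructions has exactly the target-only order. This holds even for constant shifts, where an unrestricted estimator has risk $O(1/n)$.

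**Contribution 3 (Two phase transitions).** For smooth transformations of order $\rho$, we give an upper bound and an explicit example with the same exponent. The rate moves from the minimax rate to the target-only rate as $\rho$ goes from $2$ to $2+d/m_P$.

Section 2 reviews earlier work, and Section 3 defines the model and the rules. Sections 4 and 5 treat the two settings, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Transfer learning with transformation functions

Du et al. (2017) prove upper bounds when an unbiased relabelling is supplied as an input. They note that inverting a nonlinear $G$ creates bias, relate this to measurement error, and observe that a change of variables helps when $G$ factorizes. The closest negative result is Theorem 2.4 of Minami et al. (2023): under differentiability and invertibility, a fixed pair of transformations that is consistent for *every* target distribution must be affine. That result gives no rates, and it does not address transformations tailored to the noise law or to $n$. We allow both, and find that some nonlinear $G$ then admit the minimax rate while others admit no gain.

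Rates for additive shifts are studied by Lin and Reimherr (2024), Cai and Pu (2024), and Ren et al. (2026). Xiang et al. (2026) give a minimax analysis of domain adaptation with a known link. To our knowledge, no earlier work gives rate lower bounds for HTL that hold over all choices of the transformations.

### 2.2 Unbiased estimation and restricted estimators

The connection between entire functions and unbiased estimation at a normal mean is classical (Stefanski, 1989). Our upper bounds use polynomial approximation followed by Hermite debiasing, as in Lepski et al. (1999) and Cai and Low (2011). Complex-analytic interpolation inequalities are used for functional estimation by Polyanskiy and Wu (2019). We also use Bernstein's method of reading the order of an entire function from its polynomial approximation errors, and the two-constants theorem.

Our lower bounds concern a class of algorithms, as do those for linear estimators (Donoho and Johnstone, 1998) and for saturation of kernel ridge regression (Li et al., 2023). The main new step is Theorem 4. It converts any accurate rule, with no continuity assumption on the relabelling, into entire functions that are nearly invariant under changes of the source.

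## 3 Preliminaries

### 3.1 Regression under concept shift

Let $I=[-1,1]$ and $d/2<m_P<m_\delta$. Write $H^m=H^m([0,1]^d)$, normalized so that $\|1\|_{H^m}=1$, and fix $R>1$. Define

$$\Theta=\big\{(f^\delta,f^P):\ f^\delta,f^P\text{ take values in }I,\ \|f^\delta\|_{H^{m_\delta}}\le R,\ \|f^P\|_{H^{m_P}}\le R\big\}.$$

Let $\Theta_0$ be the subset on which $f^\delta$ is constant. With $f^Q$ given by (1), we observe

$$Y_i=f^Q(X_i)+\eta_i,\qquad i=1,\dots,n.$$

The $X_i$ and a test point $X$ are uniform on $[0,1]^d$, the $\eta_i$ are $N(0,1)$, and all are independent. Other noise levels are absorbed by rescaling $G$. We write $\mathbf X=(X,X_1,\dots,X_n)$, and $\eta$ denotes a generic $N(0,1)$ variable. The risk is $\mathrm E(\hat f^Q(X)-f^Q(X))^2$. The learner is given $f^P$ exactly.

**Assumption 1.** The map $G:I^2\to\mathbb R$ is Lipschitz, and $G(z',y)-G(z,y)\ge c_G(z'-z)$ for all $z'>z$ and some $c_G>0$.

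This assumption holds throughout. Let $U_y=G(I,y)$, and let $\Gamma(\cdot,y):U_y\to I$ be the inverse of $G(\cdot,y)$.

### 3.2 Transfer rules

Fix a constant $L$ that is sufficiently large in terms of $G$.

**Definition 1 (Additive and standard rules).** An *additive rule* has the form

$$S=\sum_{i=1}^n h_i\big(Y_i,f^P(X_i);\mathbf X\big),\qquad \hat f^Q(X)=D\big(S,f^P(X)\big),$$

where $h_i$ and $D$ are measurable, $\sup_{z,y,\mathbf X}\mathrm E_\eta\,h_i(G(z,y)+\eta,y;\mathbf X)^2<\infty$, and

$$L^{-1}(s'-s)\le D(s',y)-D(s,y)\le L(s'-s)\qquad\text{for all }s'>s.\tag{2}$$

The rule is *standard* if $D=G$ on $I^2$ and $h_i(u,y;\mathbf X)=w_i(\mathbf X)g(u,y)$ with bounded weights $w_i$.

The functions $h_i$ and $D$, and the second-moment bound, may depend arbitrarily on $n$, $G$ and the parameters of $\Theta$. Standard rules are Steps 2–4 of Algorithm 1 in Lin and Reimherr (2025), with any relabelling and any linear smoother. They include every spectral algorithm with a bounded kernel and a prescribed regularization parameter. Additive rules also permit a new reconstruction, and sums of several smoothers applied to different relabellings.

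We write $\mathcal R_n^{\rm std}(\Theta)$ and $\mathcal R_n^{\rm add}(\Theta)$ for the infimum of the worst-case risk over each class.

### 3.3 The order of a transformation

**Definition 2 (Order).** The order $\rho(G)$ is the infimum of the $r>0$ for which, with some $B<\infty$,

$$\Gamma(u,y)=\sum_{k\ge0}c_k(y)u^k\quad(y\in I,\ u\in U_y),\qquad \sup_{y}|c_k(y)|\le B^{k+1}(k!)^{-1/r}.\tag{3}$$

If there is no such $r$, then $\rho(G)=\infty$. The class $\mathcal G_r$ consists of the $G\in C^\infty(I^2)$ for which this expansion satisfies $\|c_k\|_{C^j(I)}\le B_j^{k+1}(k!)^{-1/r}$ for all $j,k$ and some constants $B_j$.

Thus $\rho(G)$ is the usual order of the entire function $\Gamma(\cdot,y)$, taken uniformly in $y$.

## 4 Standard rules

### 4.1 Warm-up: the unrestricted problem

Nonlinearity of $G$ does not make the statistical problem harder.

**Proposition 1.** Over all estimators, the minimax risk is of order $n^{-2m_\delta/(2m_\delta+d)}$ on $\Theta$, and it is $O(1/n)$ on $\Theta_0$.

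Every slower rate below is therefore caused by the form of the algorithm.

### 4.2 Optimal convergence rates

**Theorem 1 (Exact exponent).** For every $G$ satisfying Assumption 1:

(a) With the right side read as $0$ when $\rho(G)=\infty$,

$$\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n^{\rm std}(\Theta))}{\log n}=\frac{2m_\delta}{(\rho(G)\vee2)\,m_\delta+d}.$$

(b) $\mathcal R_n^{\rm std}(\Theta)=O(n^{-2m_\delta/(2m_\delta+d)})$ if and only if some measurable $g$ satisfies

$$\mathrm E\,g(G(z,y)+\eta,y)=z\ \text{ on }I^2,\qquad \sup_{z,y}\mathrm E\,g(G(z,y)+\eta,y)^2<\infty.$$

### 4.3 Discussion

The following three transformations are smooth and satisfy the invertibility and Lipschitz conditions of Lin and Reimherr (2025, Assumption 5).

1. Let $\Gamma(u,y)=u-y+\frac12\sin u$. The relabelling $g=\Gamma$ is biased, but $g=u-y+\frac{\sqrt e}{2}\sin u$ is unbiased and attains the minimax rate.
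2. Let $\Gamma(u,y)=u-y+\frac14e^{-u^4}$. The order is $4$, so the best exponent is $2m_\delta/(4m_\delta+d)$.
3. Let $\Gamma(u,y)=u-y+\tanh u$. No standard rule has a polynomial rate.

The fixed-bandwidth Gaussian kernel explains these outcomes. The functions $v\mapsto e^{-v^2/2}\mathrm Eg(v+\eta)$ form the reproducing kernel Hilbert space of the Gaussian kernel with unit bandwidth, and the squared norm is $\mathrm Eg(\eta)^2$. This follows from the basis of Steinwart et al. (2006). Choosing $g$ is therefore a penalized Gaussian approximation problem on the *label* axis. On the input axis, Lin and Reimherr offset slow approximation with an exponentially small penalty. On the label axis, the penalty is a variance, and averaging reduces it only polynomially in $n$.

## 5 Additive rules

### 5.1 Links with no gain from transfer

**Theorem 2 (No gain).** Let $G\in C^\infty(I^2)$. Suppose that two sections $G(\cdot,y_0)$ and $G(\cdot,y_1)$ extend to meromorphic functions on $\mathbb C$ with different sets of poles. Then

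$$\mathcal R_n^{\rm add}(\Theta_0)\asymp\mathcal R_n^{\rm add}(\Theta)\asymp n^{-\frac{2m_P}{2m_P+d}}.$$

Kernel ridge regression (KRR) on the untransformed target labels attains this rate.

The hypothesis holds for $G(z,y)=\Lambda(z+y)$ whenever $\Lambda$ is meromorphic, has a pole, and has positive derivative on $[-2,2]$. Indeed, a small translation changes a nonempty discrete set. Examples are the logistic function, $\tanh t$, and the globally bi-Lipschitz link $t+\tanh t$.

### 5.2 Optimal convergence rates for a given order

For $\rho>0$, define an effective smoothness $m_*\in[m_P,m_\delta]$ by

$$\frac1{m_*}=\frac{1-\alpha}{m_\delta}+\frac{\alpha}{m_P},\qquad \alpha=\min\Big\{1,\frac{m_P}{d}(\rho-2)_+\Big\}.$$

**Theorem 3 (Phase transitions).** For every $\rho>0$:

(a) Every $G\in\mathcal G_\rho$ satisfies $\mathcal R_n^{\rm add}(\Theta)\le n^{-\frac{2m_*}{2m_*+d}+o(1)}$. One relabelling, one KRR fit and one reconstruction suffice.

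(b) There is an explicit $G_\rho\in\mathcal G_\rho$, of order $\rho$, with $\mathcal R_n^{\rm add}(\Theta)\ge n^{-\frac{2m_*}{2m_*+d}-o(1)}$. If $\rho>2+d/m_P$, then for this transformation $\mathcal R_n^{\rm add}(\Theta)\asymp n^{-\frac{2m_P}{2m_P+d}}$.

### 5.3 Discussion

Table 1 collects the exponents. In every row, the unrestricted minimax exponent is $2m_\delta/(2m_\delta+d)$.

**Table 1.** Best exponent $a$ in the rate $n^{-a}$ on $\Theta$.

| Transformation | Standard rules | Additive rules |
|---|---|---|
| $\rho(G)\le2$ | $\frac{2m_\delta}{2m_\delta+d}$ | $\frac{2m_\delta}{2m_\delta+d}$ |
| $G_\rho$ with $2<\rho<2+d/m_P$ | $\frac{2m_\delta}{\rho m_\delta+d}$ | $\frac{2m_*}{2m_*+d}$ |
| $G_\rho$ with $\rho\ge2+d/m_P$ | $\frac{2m_\delta}{\rho m_\delta+d}$ | $\frac{2m_P}{2m_P+d}$ |
| $e^{z+y}$ | $0$ | $\frac{2m_\delta}{2m_\delta+d}$ |
| $1/(1+e^{-z-y})$ | $0$ | $\frac{2m_P}{2m_P+d}$ |

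**Remark 1 (Estimated source).** Fix a rule whose $h_i$ and $D$ are continuous in $y$, and insert an independent, $I$-valued, $L^2$-consistent estimate of $f^P$. By Fatou's lemma, the lower limit of its risk as the source sample grows is at least its risk with the true $f^P$. More source data therefore do not remove the lower bounds.

**Remark 2 (Saturating reconstructions).** Condition (2) excludes a reconstruction that is clipped or logistic on the whole line. Suppose instead that $D(\cdot,y)$ is nondecreasing, that $G(z,y)=D(\tau(z,y),y)$, and that (2) holds within a fixed distance of $\tau(I,y)$. Suppose also that $\tau$ and each moment of $S$ are bounded uniformly in $n$ and over $\Theta$. A risk of $\varepsilon^2$ then gives $\mathrm E\min\{1,(S-\tau)^2\}\le C\varepsilon^2$. Hölder's inequality yields $\mathrm E(S-\tau)^2\le\varepsilon^{2-o(1)}$. The lower bounds use (2) only through (6) below, so their exponents are unchanged.

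**Remark 3 (Scope).** The lower bounds allow tuning that depends on the design and on the smoothness parameters. They do not cover tuning that depends on the labels, such as validation. They also do not cover iterated relabelling, or kernels that take $f^P$ as an input feature.

## 6 Conclusion

Smoothing transformed labels attains the minimax transfer rate only under strong analytic conditions on the transformation. With the usual reconstruction, the order of the inverse determines the best exponent. With a freely chosen reconstruction, a pole that moves with the source value already eliminates the gain, and so can an order above $2+d/m_P$. Label-dependent tuning, and a characterization of the additive rate for each individual $G$, remain open.

## A Proofs of Main Results

Constants $c,C>0$ may depend on $G,L,R,d,m_P,m_\delta$ and on fixed exponents. They never depend on $n$ or on the rule.

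### A.1 Notation

Let $\mathrm{He}_k$ be the Hermite polynomials, defined by $e^{t\eta-t^2/2}=\sum_kt^k\mathrm{He}_k(\eta)/k!$. They satisfy $\mathrm E\,\mathrm{He}_j(\eta)\mathrm{He}_k(\eta)=k!\,\mathbf 1_{j=k}$. For an entire function $F$, put

$$|F|_v^2=\sum_{k\ge1}\frac{|F^{(k)}(v)|^2}{k!}.$$

By Cauchy–Schwarz, for $N\ge1$ and $\zeta\in\mathbb C$,

$$\Big|F(v+\zeta)-\sum_{k<N}\frac{F^{(k)}(v)}{k!}\zeta^k\Big|\le|F|_v\,\frac{|\zeta|^Ne^{|\zeta|^2/2}}{\sqrt{N!}}.\tag{4}$$

For a polynomial $p$ of degree at most $N$, let $\|p\|_1$ be the sum of the moduli of its coefficients. Bernstein's growth inequality and Cauchy's estimates give

$$\|p\|_1\le C^{N+1}\sup_U|p|,\tag{5}$$

uniformly over intervals $U$ that lie in a fixed bounded set and have length bounded below. This includes all $U_y$.

For a family $\mathbf F=(F_y)_{y\in I}$ of entire functions, define its size, defect and signal by

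$$V(\mathbf F)=\sup_{y\in I}\sup_{v\in U_y}|F_y|_v,\qquad \Delta(\mathbf F)=\sup_{z,y,y'\in I}\big|F_y(G(z,y))-F_{y'}(G(z,y'))\big|,$$

$$J_y(\mathbf F)=F_y(G(1,y))-F_y(G(-1,y)).$$

Here $V$ and $\Delta$ are seminorms, $J_y$ is linear, and $|J_y|\le CV$ by (4).

For $0\le\theta<1$, call $G$ *$\theta$-rigid* if there are $y_*\in I$ and $C$ such that

$$|J_{y_*}(\mathbf F)|\le C\,\Delta(\mathbf F)^\theta\,V(\mathbf F)^{1-\theta}$$

whenever $\Delta(\mathbf F)$ and $V(\mathbf F)$ are finite. Every $G$ is $0$-rigid. By homogeneity and $|J_y|\le CV$, it suffices to prove $|J_{y_*}(\mathbf F)|\le Ct^\theta$ when $V(\mathbf F)\le1$ and $\Delta(\mathbf F)\le t$, for all sufficiently small $t>0$.

Finally, for an additive rule define $\tau$ by $D(\tau(z,y),y)=G(z,y)$. If the risk at $(f^\delta,f^P)$ is at most $\varepsilon^2$, then (2) gives

$$\mathrm E\big(S-\tau(f^\delta(X),f^P(X))\big)^2\le L^2\varepsilon^2,\qquad \tau(1,y)-\tau(-1,y)\ge c_0:=2c_G/L.\tag{6}$$

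The supporting results used below are proved in Sections A.6 and A.7.

### A.2 Proof of Proposition 1

For Gaussian regression over a uniformly bounded class whose $L^2$ metric entropy at scale $t$ is of order $t^{-a}$, the minimax risk is of order $n^{-2/(2+a)}$. The constants depend only on those bounds (Yang and Barron, 1999). By Assumption 1, the map $f^\delta\mapsto G(f^\delta,f^P)$ is bi-Lipschitz in $L^2$, uniformly in $f^P$. The result therefore applies with $a=d/m_\delta$.

On $\Theta_0$, let $\hat z\in I$ minimize $|\sum_i(Y_i-G(z,f^P(X_i)))|$. Then $|\hat z-f^\delta|\le2|n^{-1}\sum_i\eta_i|/c_G$, so $G(\hat z,f^P)$ has risk $O(1/n)$. ∎

### A.3 Proof of Theorem 1

*Upper bounds.* Let $D$ be $G$, extended with slope one in its first argument. Suppose $\rho(G)<\infty$. Take $r>\rho(G)\vee2$ and define $\varepsilon$ by $n=\varepsilon^{-r-d/m_\delta}$.

Lemma 2 with $t=\varepsilon$ gives labels whose regression function is within $\varepsilon$ of $f^\delta$ and whose conditional variance is at most $\varepsilon^{2-r-o(1)}$. Lemma 1 with $m=m_\delta$ and $\lambda=\varepsilon^2$ bounds the risk by $\varepsilon^{2-o(1)}$. Letting $r\downarrow\rho(G)\vee2$ proves "$\ge$" in (a). When $\rho(G)=\infty$, the rule with $g=0$ suffices.

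If $g$ is as in (b), Lemma 1 with $\lambda=n^{-2m_\delta/(2m_\delta+d)}$ gives the minimax rate.

*A necessary condition.* Let a standard rule have risk at most $\varepsilon^2$ on $\Theta$, with $\varepsilon$ small. Here $\tau(z,y)=z$. Apply Theorem 4 with $K=\lfloor c\varepsilon^{-1/m_\delta}\rfloor$ and $c$ small. Parts (i) and (iv) give $J_0(\mathbf F^1)\in[1,3]$ and $J_0(\mathbf F^K)\ge1$. The two families are proportional, so $V(\mathbf F^1)\le3V(\mathbf F^K)$. Parts (i) and (ii) now give

$$\sup_y\sup_{U_y}|F^1_y-\Gamma(\cdot,y)|\le L\varepsilon,\qquad c\le V(\mathbf F^1)^2\le Cn\varepsilon^{2+d/m_\delta}.\tag{7}$$

*Lower bound in (a).* Suppose $\mathcal R^{\rm std}_n(\Theta)<n^{-2/\beta}$ for all large $n$, where $\beta>0$. Put $r=\beta-d/m_\delta$ and $\varepsilon=n^{-1/\beta}$. Then (7) gives $c\le V(\mathbf F^1)\le C\varepsilon^{1-r/2}$, so $r\ge2$.

For large $N$, choose $n$ with $\varepsilon\asymp(N!)^{-1/r}$. Let $p_{N,y}$ be the Taylor polynomial of $F_y^1$ of degree less than $N$ at a point of $U_y$. By (4) and (7),

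$$\sup_{U_y}|p_{N,y}-\Gamma(\cdot,y)|\le L\varepsilon+\frac{C^N\varepsilon^{1-r/2}}{\sqrt{N!}}\le C^N(N!)^{-1/r}.$$

Hence $\Gamma(\cdot,y)=p_{N_0,y}+\sum_{N\ge N_0}(p_{N+1,y}-p_{N,y})$ on $U_y$. By (5), the $N$th summand has coefficient norm at most $C^N(N!)^{-1/r}$, and it contains $u^k$ only if $N\ge k$. The series of monomials converges absolutely, and collecting powers gives (3). Thus $\beta\ge(\rho(G)\vee2)+d/m_\delta$, which proves (a).

*Necessity in (b).* With $\varepsilon=Cn^{-m_\delta/(2m_\delta+d)}$, (7) bounds $V(\mathbf F^1)$ uniformly in $n$. For each $y$, the functions $F_y^1$ are locally bounded on $\mathbb C$ by (4), and they converge to $\Gamma(\cdot,y)$ on $U_y$. By Vitali's theorem and Fatou's lemma, $\Gamma(\cdot,y)$ extends to an entire function with $|\Gamma(\cdot,y)|_v\le C$ for all $v\in U_y$. The series

$$g_v(u,y)=\sum_{k\ge0}\frac{\partial_u^k\Gamma(v,y)}{k!}\,\mathrm{He}_k(u-v)$$

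therefore converges in $L^2(N(v,1))$, with second moment at most $1+C^2$. A Gaussian change of measure gives $\mathrm Eg_v(v'+\eta,y)=\Gamma(v',y)$ for every real $v'$. By completeness of the normal location family, $g_v(\cdot,y)$ does not depend on $v$, up to null sets. A jointly measurable version of $g_{G(0,y)}(u,y)$ is the required $g$. ∎

### A.4 Proof of Theorem 2

By (10), $f^Q$ lies in a fixed ball of $H^{m_P}$. Lemma 1 with $m=m_P$ and $\lambda=n^{-2m_P/(2m_P+d)}$ gives the upper bound, using $g(u,y)=u$ and $D(s,y)=s$. By Theorem 5(a), it remains to show that $G$ is $\theta$-rigid for every $\theta<1$.

Let $A_j$ be the meromorphic extension of $G(\cdot,y_j)$. After exchanging the indices if necessary, some point $\zeta_0$ is a pole of $A_1$ and not of $A_0$. Let $V(\mathbf F)\le1$ and $\Delta(\mathbf F)\le t\le1$. Write $F_j=F_{y_j}$ and $v=A_1(0)$.

Subtracting a common constant, we may assume that $F_1(v)=0$. Then $|F_0(A_0(0))|\le1$. By (4), both $F_j$ are bounded on compact sets by constants that do not depend on $\mathbf F$. The same holds for

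$$\Psi=F_0\circ A_0-F_1\circ A_1$$

on compact sets that avoid the poles of $A_0$ and $A_1$. Also $|\Psi|\le t$ on $I$.

Choose a closed disc centred at $\zeta_0$ that contains no other pole of $A_0$ or $A_1$, and let $T_1$ be its boundary. Put $M=\max_{T_1\cup I}|A_1-v|$. Choose a smaller concentric circle $T_2$ such that $|A_1-v|>2M$ on and inside $T_2$. These choices depend only on $G$. Lemma 3 gives $|\Psi|\le Ct^\theta$ on $T_1\cup T_2$.

Let $\mu(r)=\max_{|w-v|\le r}|F_1(w)|$. By the argument principle, the curve $A_1(T_2)$ has nonzero winding number about every $w$ with $|w-v|\le2M$. Such a point lies in a bounded component of the complement of the curve. The maximum principle, applied first to $F_1$ and then to $F_0\circ A_0$, gives

$$
\begin{aligned}
\mu(2M)\le\max_{T_2}|F_1\circ A_1|&\le\max_{T_2}|F_0\circ A_0|+Ct^\theta\\
&\le\max_{T_1}|F_0\circ A_0|+Ct^\theta\le\mu(M)+2Ct^\theta .
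\end{aligned}
$$

Since $F_1(v)=0$, Schwarz's lemma gives $2\mu(M)\le\mu(2M)$. Therefore $\mu(M)\le2Ct^\theta$, and $|J_{y_1}(\mathbf F)|\le2\mu(M)\le4Ct^\theta$. ∎

### A.5 Proof of Theorem 3

*Part (a).* For $\rho>2+d/m_P$, use target-only KRR as in Section A.4. Since $\mathcal G_\rho\subset\mathcal G_2$ for $\rho<2$, we may assume $2\le\rho\le2+d/m_P$. Put

$$\beta=2+\frac d{m_*}=2+\frac d{m_\delta}+(\rho-2)\Big(1-\frac{m_P}{m_\delta}\Big),\qquad \varepsilon=n^{-1/\beta},\qquad t=\varepsilon^{1-m_P/m_\delta}.$$

Take $g$ and $\Phi$ from Lemma 2 with $\|\Phi\|_{C^j}\le t$, where $j\ge1$ is as in (10) for $m=m_P$. For large $n$, the map $z\mapsto z-\Phi(z,y)$ has slope in $[1/2,3/2]$. Define

$$D(z-\Phi(z,y),y)=G(z,y)\qquad(z\in I),$$

and extend $D$ with slope one. Then (2) holds.

The new labels have regression function $f=f^\delta-\Phi(f^\delta,f^P)$, and $D(f,f^P)=f^Q$ exactly. By (10), $\|\Phi(f^\delta,f^P)\|_{H^{m_P}}\le Ct$. Lemma 1 with $m=m_\delta$ and $\lambda=\varepsilon^2$ bounds the risk by

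$$C\Big(\lambda+t^2\lambda^{m_P/m_\delta}+\frac{t^{2-\rho-o(1)}\varepsilon^{-d/m_\delta}}{n}\Big)=\varepsilon^{2-o(1)}.$$

*Part (b): construction.* Let $b:\mathbb R\to[0,1]$ be smooth and supported in $I$, with $b(0)=1$. Set

$$\Gamma(u,y)=u-y+\sum_{N\ge N_0}a_N\,b\big(4N^2(y-1/N)\big)\,u^N,\qquad a_N=(N!)^{-1/\rho}.$$

The bumps have disjoint supports and vanish at $y=0$. Choose $N_0\ge4$ so large that the sum and its $u$-derivative are at most $1/2$ in modulus on $[-3,3]\times I$. Then $\Gamma(\cdot,y)$ is increasing on $[-3,3]$, and its range contains $I$. Let $G_\rho(\cdot,y)$ be its inverse on $I$.

The $N$th bump has $C^j$ norm $O(N^{2j})$. Hence $G_\rho$ satisfies Assumption 1, belongs to $\mathcal G_\rho$, and has order $\rho$. Also $G_\rho(z,0)=z$.

*Part (b): rigidity.* Let $\rho>2$. We show that $G_\rho$ is $\theta$-rigid for every $\theta<1-2/\rho$. Let $V(\mathbf F)\le1$ and $\Delta(\mathbf F)\le t$, with $t$ small. Let $N$ be the least integer with $(N!)^{-1/2}\le t$. Then $N=o(\log(1/t))$ and $N!\le Nt^{-2}$.

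For $|u|\le1/4$, the point $z=u-1/N+a_Nu^N$ lies in $I$, and $G_\rho(z,1/N)=u$. Therefore

$$\big|F_{1/N}(u)-F_0(u-1/N+a_Nu^N)\big|\le t.$$

Let $q$ and $p$ be the Taylor polynomials at $0$, of degree less than $N$, of $F_{1/N}$ and $F_0$ respectively. Since $0\in U_{1/N}\cap U_0$, (4) bounds both remainders by $2t$ on $I$.

Put $\tilde p(u)=p(u-1/N)$ and $\kappa=\|\tilde p'\|_1$. On $I$ we have $|p'|\le2^N\kappa$ and $|p''|\le N2^N\kappa$. Taylor's formula gives

$$\sup_{|u|\le1/4}\big|q(u)-\tilde p(u)-a_Nu^N\tilde p'(u)\big|\le5t+a_N^2N2^N\kappa.$$

The polynomial on the left has degree less than $2N$. Its coefficients of degree at least $N$ are exactly those of $-a_N\tilde p'$. By (5),

$$a_N\kappa\le C^N\big(5t+a_N^2N2^N\kappa\big).$$

Since $a_N$ decays faster than any exponential, the last term is absorbed for large $N$, and $\kappa\le C^Nt/a_N$. Consequently

$$|J_0(\mathbf F)|\le2^{N+1}\kappa+4t\le C^N(N!)^{1/\rho}\,t\le t^{1-2/\rho-o(1)}.$$

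*Part (b): conclusion.* If $\rho\le2$, apply Theorem 5(b) with $\theta=0$. If $2<\rho\le2+d/m_P$, apply it with $\theta\uparrow1-2/\rho$, so that $2\theta/(1-\theta)\to\rho-2$. If $\rho>2+d/m_P$, then $1-2/\rho>d/(2m_P+d)$, and Theorem 5(a) applies. ∎

### A.6 Supporting Theorems

**Theorem 4 (Reduction to entire functions).** Let an additive rule have risk at most $\varepsilon^2$ on $\Theta_0$. There are families $\mathbf F^K$, $K=1,2,\dots$, such that, with $e_K(z,y)=F^K_y(G(z,y))-\tau(z,y)$ and for all arguments in $I$:

(i) $|e_1(z,y)|\le L\varepsilon$;

(ii) $V(\mathbf F^K)\le L\varepsilon\sqrt n\,K^{-d/2}$;

(iii) $|e_K(z,y)-e_K(z,y')|\le C\varepsilon K^{m_P}$.

If the risk is at most $\varepsilon^2$ on all of $\Theta$, then also

(iv) $|e_K(z,y)-e_K(z',y)|\le C\varepsilon K^{m_\delta}$.

For a standard rule, all the $\mathbf F^K$ are scalar multiples of one family.

*Proof.* For $\omega\in\{0,1,\dots\}^d$, write $\varphi_{\omega,i}=\cos(2\pi\omega\cdot(X_i-X))$. Define

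$$F_{\omega,y}(u)=\mathrm E\sum_i\varphi_{\omega,i}\,h_i(u+\eta_i,y;\mathbf X),\qquad F_y^K=K^{-d}\sum_{\omega\in\{0,\dots,K-1\}^d}F_{\omega,y}.$$

For a standard rule, $F_{\omega,y}(u)=(\mathrm E\sum_i\varphi_{\omega,i}w_i)\,\mathrm Eg(u+\eta,y)$, which proves the last assertion.

*Parts (i) and (ii).* Take the constant functions $f^\delta=z$ and $f^P=y$, and put $v=G(z,y)$. Then $F^1_y(v)=\mathrm ES$, so (6) gives (i). In particular, $\tau$ is bounded. A Gaussian change of measure gives

$$F_{\omega,y}(v+\zeta)=\mathrm E\sum_i\varphi_{\omega,i}\,h_i(v+\eta_i,y;\mathbf X)\,e^{\zeta\eta_i-\zeta^2/2},$$

which is an entire function of $\zeta$. For $k\ge1$, put $W_{\omega,k}=\sum_i\varphi_{\omega,i}\mathrm{He}_k(\eta_i)$. The summands of $S$ are independent given $\mathbf X$, so

$$F^{(k)}_{\omega,y}(v)=\mathrm E\big[(S-\tau(z,y))\,W_{\omega,k}\big].$$

For $\omega\ne\omega'$, both $\omega+\omega'$ and $\omega-\omega'$ are nonzero, and hence $\mathrm E\varphi_{\omega,i}\varphi_{\omega',i}=0$. The $W_{\omega,k}$ are therefore orthogonal, with $\mathrm EW_{\omega,k}^2\le n\,k!$. Bessel's inequality gives

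$$\sum_\omega|F_{\omega,y}|_v^2\le nL^2\varepsilon^2.$$

Convexity of $|\cdot|_v^2$ now gives (ii).

*Parts (iii) and (iv).* Fix $z,y,y'\in I$. Let $\gamma=y+(y'-y)\gamma_0$, where $\gamma_0:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\omega\in\{0,\dots,K-1\}^d$, let $\chi(x)$ be either $\cos(2\pi\omega\cdot x)$ or $\sin(2\pi\omega\cdot x)$. Consider the source functions

$$f_{s,a}(x)=\gamma(s+a\chi(x)),\qquad s\in[-1,2],\quad 0\le a\le1.$$

They take values in $I$. The function $f_{s,a}-\gamma(s)$ has $C^j$ norm at most $C_jaK^j$ for every integer $j\ge0$. By interpolation, its $H^{m_P}$ norm is at most $CaK^{m_P}$. Fix $a=cK^{-m_P}$ with $c$ small. Then $(z,f_{s,a})$ and $(z,f_{s,0})$ belong to $\Theta_0$ for every $s$.

Put $\psi_i(z,y)=\mathrm E_\eta h_i(G(z,y)+\eta,y;\mathbf X)$. By (6), the conditional bias

$$B_{s,a}=\sum_i\psi_i\big(z,f_{s,a}(X_i)\big)-\tau\big(z,f_{s,a}(X)\big)$$

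satisfies $\mathrm E|B_{s,a}|\le L\varepsilon$, and so does $B_{s,0}$.

For any bounded measurable $\phi$ and any $|\ell|\le1$, a change of variable gives the exact identity

$$\int_{-1}^2\big[\phi(\gamma(s+\ell))-\phi(\gamma(s))\big]\,ds=\ell\,[\phi(y')-\phi(y)].$$

Applying it to each term, with $\mathbf X$ fixed, we obtain

$$\frac1a\int_{-1}^2(B_{s,a}-B_{s,0})\,ds=\sum_i\chi(X_i)[\psi_i(z,y')-\psi_i(z,y)]-\chi(X)[\tau(z,y')-\tau(z,y)].\tag{8}$$

Multiply (8) by $\chi(X)$, take expectations, and add the cosine and sine versions. The result is

$$\big|F_{\omega,y'}(G(z,y'))-F_{\omega,y}(G(z,y))-\tau(z,y')+\tau(z,y)\big|\le\frac{12L\varepsilon}{a}.$$

Averaging over $\omega$ proves (iii). For (iv), keep $f^P=y$ constant, let $\gamma$ run from $z$ to $z'$, and use $f^\delta=f_{s,a}$ with $a=cK^{-m_\delta}$. The same calculation applies. ∎

**Theorem 5 (Rigidity implies slow rates).** Let $G$ be $\theta$-rigid.

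(a) If $\theta>d/(2m_P+d)$, then $\mathcal R_n^{\rm add}(\Theta_0)\ge cn^{-2m_P/(2m_P+d)}$.

(b) If $\theta<d/(2m_P+d)$, then $\mathcal R_n^{\rm add}(\Theta)\ge cn^{-2/\beta_\theta}$, where

$$\beta_\theta=2+\frac d{m_\delta}+\frac{2\theta}{1-\theta}\Big(1-\frac{m_P}{m_\delta}\Big).$$

*Proof.* Let a rule have risk at most $\varepsilon^2$ on the relevant set. We may assume that $\varepsilon>0$ is small. Write $J=J_{y_*}$.

The function $\tau$ cancels in $e_K-e_{2K}$, so Theorem 4 gives

$$\Delta(\mathbf F^K-\mathbf F^{2K})\le C\varepsilon K^{m_P},\qquad V(\mathbf F^K-\mathbf F^{2K})\le C\varepsilon\sqrt n\,K^{-d/2}.$$

Also $J(\mathbf F^K)\to0$ as $K\to\infty$, by part (ii) of that theorem. We telescope and apply rigidity and the bound $|J|\le CV$ to each difference. For every integer $K_0\ge1$,

$$|J(\mathbf F^{K_0})|\le C\varepsilon\sum_{K=2^jK_0,\ j\ge0}\min\Big\{\sqrt n\,K^{-d/2},\ K^{\theta m_P}\big(\sqrt n\,K^{-d/2}\big)^{1-\theta}\Big\}.\tag{9}$$

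For (a), take $K_0=1$. By (6) and Theorem 4(i), the left side is at least $c_0/2$. The first entry of the minimum decreases geometrically, and the second increases geometrically. They meet at $K=n^{1/(2m_P+d)}$, where both equal $n^{m_P/(2m_P+d)}$. Thus $c\le\varepsilon n^{m_P/(2m_P+d)}$.

For (b), take $K_0=\lfloor c\varepsilon^{-1/m_\delta}\rfloor$ with $c$ small. By (6) and Theorem 4(iv), the left side of (9) is again at least $c_0/2$. The second entry now decreases geometrically, so

$$c\le\varepsilon K_0^{\theta m_P}(nK_0^{-d})^{(1-\theta)/2}.$$

This rearranges to $n\ge c\varepsilon^{-\beta_\theta}$. ∎

### A.7 Supporting Lemmas

We use the standard composition estimate (Runst and Sickel, 1996, Chapter 5). For $m>d/2$, there is an integer $j$ such that

$$\|\Phi(f_1,f_2)\|_{H^m}\le C\|\Phi\|_{C^j(I^2)}\tag{10}$$

for all $I$-valued $f_1,f_2$ in a fixed ball of $H^m$.

**Lemma 1 (KRR).** Let $m>d/2$ and $1/n\le\lambda\le1$. Consider i.i.d. data with uniform design, regression function $f\in L^2$, and conditional variance at most $\nu$. KRR with the kernel of $H^m$ satisfies

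$$\mathrm E\|\hat f-f\|_{L^2}^2\le C\inf_{h\in H^m}\big\{\|h-f\|_{L^2}^2+\lambda\|h\|_{H^m}^2\big\}+\frac{C\nu\lambda^{-d/(2m)}}{n}.$$

If $f=f_1+f_2$ and $0\le m'\le m$, the infimum is at most $C(\lambda\|f_1\|_{H^m}^2+\lambda^{m'/m}\|f_2\|^2_{H^{m'}})$.

*Proof.* For $f\in H^m$, this is Theorem 1 of Mourtada and Rosasco (2022) in its Hilbert space form, since the kernel is bounded and the effective dimension is $O(\lambda^{-d/(2m)})$. For fixed $n$ and $\lambda$, the weights of KRR are bounded. With the noise held fixed, both sides are therefore continuous in $f\in L^2$, and the general case follows by density. The last statement is the $K$-functional bound for interpolation between $L^2$ and $H^m$. ∎

**Lemma 2 (Hermite relabelling).** Suppose (3) holds with $r\ge2$. For each small $t>0$, there are $g$ and $\Phi$ such that, uniformly on $I^2$,

$$\mathrm Eg(G(z,y)+\eta,y)=z-\Phi(z,y),\qquad|\Phi|\le t,\qquad \mathrm Eg(G(z,y)+\eta,y)^2\le t^{2-r-o(1)}.$$

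If $G\in\mathcal G_r$ and $j$ is fixed, we may also require $\|\Phi\|_{C^j(I^2)}\le t$.

*Proof.* The $c_k$ are continuous, by a normal family argument and the identity theorem. Take $g(u,y)=\sum_{k<N}c_k(y)\mathrm{He}_k(u)$. The identity $\mathrm{He}_k(v+\eta)=\sum_l\binom klv^{k-l}\mathrm{He}_l(\eta)$ gives

$$\mathrm E\,\mathrm{He}_k(v+\eta)=v^k,\qquad \mathrm E\,\mathrm{He}_k(v+\eta)^2\le k!\,(1+|v|)^{2k}.$$

Hence $\Phi(z,y)=\sum_{k\ge N}c_k(y)G(z,y)^k$. Its supremum, or its $C^j$ norm in the smooth case, is at most $C^N(N!)^{-1/r}$. The second moment is at most $C^N(N!)^{1-2/r}$.

Choose the least $N$ with $C^N(N!)^{-1/r}\le t$. Then $N=o(\log(1/t))$ and $N!\le t^{-r-o(1)}$, which proves the claim. ∎

**Lemma 3 (Propagation of smallness).** Let $Z\subset\mathbb C\setminus I$ be closed and discrete in $\mathbb C$. Let $\mathcal F$ be a locally uniformly bounded family of holomorphic functions on $\mathbb C\setminus Z$. For every compact $T\subset\mathbb C\setminus Z$ and every $\theta\in(0,1)$, there is $C$ such that, for all $\Psi\in\mathcal F$ and $0<t\le1$,

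$$\sup_I|\Psi|\le t\quad\Longrightarrow\quad\sup_T|\Psi|\le Ct^\theta.$$

*Proof.* Let $\mathfrak g_a$ be the Green function of $(\mathbb C\cup\{\infty\})\setminus I$ with pole at $a$. It is nonnegative, harmonic off $I\cup\{a\}$, vanishes continuously on $I$, and tends to infinity at $a$.

Choose $b_1>0$ with $b_1\mathfrak g_\infty\le(1-\theta)/2$ on $T$. Choose a large circle that surrounds $T\cup I$, avoids $Z$, and on which $b_1\mathfrak g_\infty\ge1$. Let $Z'$ be the finite part of $Z$ inside this circle. Choose $b_2>0$ with $b_2\sum_{a\in Z'}\mathfrak g_a\le(1-\theta)/2$ on $T$, and put

$$w=b_1\mathfrak g_\infty+b_2\sum_{a\in Z'}\mathfrak g_a.$$

From the large disc remove $I$, together with small discs around the points of $Z'$ on which $w\ge1$. The closure of the remaining domain contains $T$ and avoids $Z$. Let $M\ge1$ bound $\mathcal F$ on this closure.

On the boundary of the domain, $\log|\Psi|\le\log M+(1-w)\log t$, because $w=0$ on $I$ and $w\ge1$ on the circles. The maximum principle extends this inequality to the interior. Since $1-w\ge\theta$ on $T$, we obtain $|\Psi|\le Mt^\theta$ there. ∎
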